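\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{nb}[theorem]{Note}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\Root}{\operatorname{Root}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Freon Does Not Need QR:\\ Backward Stable Fractional Powers from Matrix Products Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{Freon} optimizer replaces a gradient $G$ by $(GG^\top)^{-a/b}G$. Shumaylov et al.\ compute this update with a rational iteration. They prove that, in exact arithmetic, it converges doubly exponentially and is optimal among compositions of a fixed type, and they report that polynomial alternatives break down in floating point. We strengthen their theorem in three ways. First, we allow rounding errors. For every rational exponent in $(0,1]$ we give an algorithm, built from matrix products and linear combinations, whose mixed forward--backward error $\varepsilon$ exceeds the rounding level only by a polylogarithmic factor, with no dependence on the condition number. Second, this stability is free to leading order. For $r$ singular values in $[l,1]$ and any $\delta>0$, the algorithm uses $(1+\delta)\log_2(1/l)+O(\log\log(r/\varepsilon))$ products, and no inversion-free program has a leading constant below $1$. Third, a variant with inversions needs only $O(\log\log(r/\varepsilon))$ operations and loses an arbitrarily small power of the condition number. The proof rests on a shadowing theorem: the whole computed trajectory stays close to the exact trajectory of a single nearby gradient.
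\end{abstract}

\section{Introduction}

Spectral optimizers apply a function to the singular values of each gradient, and they are practical because this can be done without an SVD. For \texttt{Muon} \cite{jordan} the result is the polar factor, and Polar Express \cite{polar} gives the best composition of odd polynomials of prescribed degrees. Products can be saved by changing the polynomials or the way they are evaluated \cite[Section 6.3]{simons}; recent work treats the polar factor \cite{switch}, the step function \cite{rubensson} and the Neumann series \cite{sao}.

Shumaylov et al.\ \cite{source} introduced \texttt{Freon}, whose update is $\cG(G)=(GG^\top)^{-c}G$ with $c=a/b$, and found exponents above $1/2$ to be useful. Their Theorem 2.7 concerns compositions of $T$ rational maps of one type $(n,d)$, modelled on QDWH \cite{qdwh}. For singular values in $[l,1]$, it gives an optimal such composition $O_T$ and the bound
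\begin{equation}\label{eq:source}
\|\cG(G)-O_T(G)\|_2\le C(a,b,l)\,(1-l^b)^{(n+d+1)^T}.
\end{equation}
This bound starts to decay once $(n+d+1)^T$ exceeds $l^{-b}$. For the closely related iterations of Gawlik \cite{gawlik}, Gawlik and Nakatsukasa \cite{gn} showed that $O(\log\log(1/l)+\log\log(1/\varepsilon))$ rational steps give accuracy $\varepsilon$.

However, these are statements about exact arithmetic, whereas the reason for using QR factorizations in \cite{source} is numerical: the polynomial iterations tested there diverge for $c\neq1/2$. The rational iteration is stable in their experiments, but no error bound is proved. Rounding analyses of a complete run are available for special exponents. Nakatsukasa and Higham \cite{nh12} prove backward stability of polar iterations, Shah \cite{shah} analyses Newton--Schulz for the sign function, and \cite{ps,sobczyk} treat the inverse. For $p$th roots, the standard stability results describe perturbations near the limit \cite{iannazzo,guo,higham}. A full diagonalization is stable and can be made rich in products \cite{nh13,shah}, but it needs factorizations and data-dependent deflation. This leaves a question: can a short, fixed sequence of matrix products compute the \texttt{Freon} update stably?

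We show that it can, with the following contributions.
\begin{enumerate}[leftmargin=*]
\item We introduce the \emph{H\"older Ladder} (Algorithm~\ref{alg:ladder}) and prove that it is stable for every rational $c\in(0,1]$, losing no power of the condition number (Theorem~\ref{thm:main}(i)). In the same error model, any method that ends by applying a preconditioner to $G$, as the one in \cite{source} does, loses such a power (Proposition~\ref{prop:precond}).
\item The Ladder uses $1+\delta$ products per bit of $1/l$. This is optimal up to $\delta$ among all inversion-free programs, whether or not they are compositions (Theorem~\ref{thm:lower}).
\item With inversions, the Ladder matches the order of the operation count of \cite{gn}, and does so under rounding errors (Theorem~\ref{thm:main}(ii)).
\end{enumerate}

\section{Background and Methods}

Let $G\in\mathbb R^{r\times m}$ with $r\le m$. We write $\|\cdot\|$ for the spectral norm and $\lg$ for $\log_2$. An odd function $f$ acts on $G=U\Sigma V^\top$ by $f(G)=Uf(\Sigma)V^\top$. Fix integers $1\le a\le b$ and put
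\[
c=a/b,\qquad \alpha=1-2c,\qquad q=2b,\qquad \Phi=\max\{1,l^\alpha\}.
\]
Then $\cG$ maps a singular value $\sigma$ to $\sigma^\alpha$, and $\Phi=\|\cG(G)\|$ when the extreme singular values of $G$ are $l$ and $1$. Implied constants may depend on $a$ and $b$. All proofs are in Appendix~\ref{app:proofs}.

A \emph{program} is a fixed sequence of products, linear combinations, inversions and transposes, starting from its inputs and identity matrices. At \emph{rounding level} $u$, the first three operations return the exact result plus an arbitrary matrix $E$ with
\begin{equation}\label{eq:model}
\|E\|_F\le
\begin{cases}
u\|A\|\|B\| &\text{for }AB,\\
u(|\xi|\|A\|+|\zeta|\|B\|)&\text{for }\xi A+\zeta B,\\
u\|A\|\|A^{-1}\|^2&\text{for }A^{-1},\text{ provided }u\|A\|\|A^{-1}\|\le1.
\end{cases}
\end{equation}
Standard floating-point routines satisfy this with $u$ equal to the unit roundoff times a polynomial in the dimensions \cite{asna}. The errors need not be symmetric or commute with anything. Hats denote computed matrices.

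\begin{definition}\label{def:stable}
Let $0<l\le1/2$ and $0<\varepsilon\le l/10$. An algorithm is \emph{$(l,\varepsilon)$-stable} at level $u$ if, for every $G$ with singular values in $[l,1]$ and all errors obeying \eqref{eq:model}, its output $\wh O$ satisfies
\[
\|\wh O-\cG(\wt G)\|_F\le\varepsilon\Phi\qquad\text{for some $\wt G$ with}\qquad\|\wt G-G\|_F\le\varepsilon .
\]
\end{definition}

This is backward stability in the usual mixed sense. It implies the forward bound
\begin{equation}\label{eq:forward}
\|\wh O-\cG(G)\|_F\le5\,l^{-2c}\varepsilon .
\end{equation}

\subsection{Limitations of the Preconditioner Form}

Algorithm 4 of \cite{source} builds $P\approx(GG^\top)^{-c}$ and returns $PG$. The last product alone rules out $\varepsilon\approx u$.

\begin{proposition}[Cost of Applying a Preconditioner]\label{prop:precond}
There is an absolute constant $C$ with the following property. Let $\varepsilon\le l/C$. If an algorithm for $2\times2$ matrices ends with a product $PG$ and is $(l,\varepsilon)$-stable at level $u$, then $u\le C\varepsilon\,l^{\min\{1,2c\}}$, however $P$ was obtained.
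\end{proposition}

\subsection{The H\"older Ladder}

We therefore write $\cG(G)$ as a sum, with one term for each band of singular values. Band decompositions are familiar from Littlewood--Paley theory and from quantum linear system algorithms \cite{cks}. The difficulty here is to reach the low bands without magnifying rounding errors. Let $p\ge1$ be an integer, $N=2^p$, and
\[
s(y)=\frac{y}{\sqrt{1+y^2}},\qquad S(x)=\frac{x}{\sqrt{N^{-2}+(1-N^{-2})x^2}},\qquad\text{so that}\quad S(s(y))=s(Ny).
\]
The \emph{rungs} $X_j=s(N^jG/2)$ have norm below $1$ and satisfy $X_{j+1}=S(X_j)$. Each step needs a root of a matrix with condition number only $O(N^2)$. The same root gives the contribution $Y_j$ of the singular values between about $N^{-j-1}$ and $N^{-j}$.

The algorithm has three subroutines, controlled by an integer $T\ge1$ and the tolerance $\tau=(3/4)^{2^T}$.

\paragraph{The cutoff:} Let $\theta$ be the $T$-fold iterate of McWeeny's polynomial $3z^2-2z^3$ \cite{mcweeny}. It increases from $0$ to $1$ on $[0,1]$ and satisfies $\theta(1-z)=1-\theta(z)$. Since $3(3z^2-2z^3)\le(3z)^2$,
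\begin{equation}\label{eq:theta}
\theta(1/4)\le\tau/3,\qquad\theta(3/4)\ge1-\tau/3 .
\end{equation}

\paragraph{Well-conditioned roots:} A coupled Newton step \cite{guo} forms the factor $V=1+(1-z)/q$ and replaces $z$ by $zV^q$. For $z\in[0,1]$ we have $z(2-z)\le zV^q\le ze^{1-z}\le1$, so the new distance to $1$ is at most $(1-z)^2$. Let $\nu(z)$ be the product of the first $T$ factors, and let $e(z)=z\nu(z)^q$. Then
\begin{equation}\label{eq:nu}
0\le e\le1\ \text{ on }[0,1],\qquad e\ge1-\tau\ \text{ on }[1/4,1].
\end{equation}

\paragraph{Roots within one band:} For $B$ with spectrum in $[4^{-k},1]$, the routine $\Root_k(B)$ returns $B^{-1/q}$ to relative accuracy $\tau$. It repeatedly lifts the small eigenvalues with a window function. With Dolph--Chebyshev windows \cite{dolph} it needs no inversions, and with rational windows it needs $O(\lg 2k)$ of them (Lemma~\ref{lem:root}). The use of Chebyshev doubling to accelerate such iterations goes back to Pan and Schreiber \cite{ps}.

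\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{H\"older Ladder for $(GG^\top)^{-a/b}G$}\label{alg:ladder}
Let $J$ be the least integer with $N^J\ge8/l$\;
$X_0=\frac14\Root_1\big(\frac1{16}(4I+GG^\top)\big)^b\,G$\;
\For{$j=0,\dots,J-1$}{
$A=X_jX_j^\top$, \quad $R=\Root_{p+1}\big(\frac14(N^{-2}I+(1-N^{-2})A)\big)$\;
$X_{j+1}=\frac12R^bX_j$, \quad $A_+=X_{j+1}X_{j+1}^\top$\;
$Y_j=4^{-c}\,[\theta(A_+)-\theta(A)]\;\nu(A_+)^{2a}\,(I-A)\,\nu(I-A)^{3b-2a}\,R^{2a}X_j$\;
}
\Return $O=\sum_{j<J}(2N^{-j})^\alpha\,Y_j$\;
\end{algorithm}

\begin{theorem}[Stability and Cost of the H\"older Ladder]\label{thm:main}
For every $c=a/b\in(0,1]$ and $\delta\in(0,1]$ there is $C=C(a,b,\delta)$ such that the following holds. Let $0<l\le1/2$, $0<\varepsilon\le l/10$ and $L=\lg(r/\varepsilon)$. The parameters of Algorithm~\ref{alg:ladder} can be chosen to give either of these guarantees.
\begin{enumerate}[label=(\roman*)]
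\item It uses no inversions and at most $(1+\delta)\lg(1/l)+C\lg L$ products, and it is $(l,\varepsilon)$-stable at every level $u\le\varepsilon L^{-C}$.
\item It uses at most $C\lg L$ products and inversions, and it is $(l,\varepsilon)$-stable at every level $u\le\varepsilon\,l^{\delta}L^{-C}$.
\end{enumerate}
\end{theorem}

\begin{nb}
By \eqref{eq:forward}, both versions have a forward error that is doubly exponentially small in the operation budget, as in \eqref{eq:source}. That bound needs about $b\lg(1/l)/\lg(n+d+1)$ steps to take effect. Version (i) needs about $\lg(1/l)$ single products, for every $b$, and only $O(\lg L)$ bits of accuracy per operation beyond the $\lg(1/\varepsilon)$ requested of the output.
\end{nb}

\begin{nb}
The lower bound on the singular values of $G$ enters only in the final approximation step of the proof. For any $G$ with $\|G\|\le1$, even a rank-deficient one, the same bounds hold with $\varphi(\wt G)$ in place of $\cG(\wt G)$, where $\varphi$ is the regularized power of Lemma~\ref{lem:bands}.
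\end{nb}

\section{Theoretical Observations}

\subsection{Why Errors Do Not Accumulate}

Since $S'(0)=N$, an error in $X_0$ can grow by $N^J\ge8/l$ along the ladder. The computed rungs are nevertheless all close to the exact rungs of one nearby input.

\begin{theorem}[Shadowing]\label{thm:shadow}
Let $N\ge2$, $J\ge1$ and $\eta\le(4NJ)^{-2}$. Suppose that $\|\wh X_0\|\le1/2$ and $\|\wh X_{j+1}-S(\wh X_j)\|_F\le\eta$ for $0\le j<J$. Then there are matrices $Z_0,\dots,Z_J$ with $Z_{j+1}=S(Z_j)$ and
\[
\|Z_j-\wh X_j\|_F\le2J\eta\qquad(0\le j\le J).
\]
\end{theorem}

\begin{nb}
Finite-time shadowing through a right inverse of the linearized recursion is a standard method \cite{chow}. What makes it work here is that, along an orbit of $S$, each perturbation direction first expands and then contracts, and never expands again. Early errors can be charged to the input and late errors do not grow. The inequality $S(x)\ge x$ is also the key condition in \cite{nh12}. Concavity of $S$ is what lets us control every iterate as well as the limit.
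\end{nb}

\subsection{Optimality Beyond Compositions}

The classical degree argument shows that the leading term in Theorem~\ref{thm:main}(i) cannot be improved by more than the factor $1+\delta$, even without rounding errors.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $0<l\le1/2$ and $0<\epsilon\le1/(4b)$. Suppose an inversion-free program with $M$ products satisfies $\|O-\cG(G)\|\le\epsilon\|\cG(G)\|$ in exact arithmetic for all $G$ with singular values in $[l,1]$. Then
\[
M\ge\lg(1/l)+\lg\ln\frac1{2b\epsilon}-\lg(3b).
\]
\end{theorem}

By \eqref{eq:forward}, an $(l,\varepsilon)$-stable program has relative error at most $5\varepsilon/l^2$. For small $\varepsilon\le l^3$, an inversion-free one therefore needs $\lg(1/l)+\lg\lg(1/\varepsilon)-O(1)$ products. The proof bounds the degree, so it also shows that quintic iterations, at three products per step, need at least $3/\lg5>1.29$ products per bit of $1/l$ as $l\to0$.

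\section{Conclusion}

The instability observed for polynomial \texttt{Freon} iterations can be avoided without factorizations. Every rational exponent in $(0,1]$ can be computed stably from products alone, at a leading cost arbitrarily close to the lower bound for \texttt{Muon} in exact arithmetic. Appendix~\ref{app:limits} lists the limitations. One question remains open: can the operation count of version (ii) be combined with the stability of version (i)?

\appendix

\section{Limitations}\label{app:limits}
\begin{enumerate}[leftmargin=*]
\item \textbf{Constants:} The constant $C$ is large and has not been optimized. We do not improve the coefficient of $\lg\lg(1/\varepsilon)$ implicit in \eqref{eq:source}. We report no experiments and make no claim about speed or accuracy in 16-bit training.
\item \textbf{Error model:} Proposition~\ref{prop:precond} concerns the worst case allowed by \eqref{eq:model}. It does not predict the errors of a particular implementation.
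\item \textbf{Loose spectral bounds:} The output error is measured against $\Phi$. For $c>1/2$, this is much larger than $\|\cG(G)\|$ if $l$ greatly underestimates $\sigma_{\min}(G)$.
\end{enumerate}

\section{Methods Proofs}\label{app:proofs}

\subsection{Perturbation Tools}

Let $f$ be odd and $C^1$. Let $X$ have singular values $x_1,\dots,x_r$ and full orthonormal systems of singular vectors $(\mathbf u_i)_{i\le r}$ and $(\mathbf v_k)_{k\le m}$. Applying $f$ to the symmetric dilation $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ gives the dilation of $f(X)$. By the Daleckii--Krein formula \cite[Theorem V.3.3]{bhatia}, the derivative of $f$ at a symmetric matrix multiplies entries in the eigenbasis by divided differences. Hence $Df(X)$ has the following Frobenius-orthogonal eigenbasis and eigenvalues:
\begin{equation}\label{eq:dk}
\begin{array}{lll}
\mathbf u_i\mathbf v_k^\top+\mathbf u_k\mathbf v_i^\top & (i\le k\le r): & (f(x_i)-f(x_k))/(x_i-x_k),\\[2pt]
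\mathbf u_i\mathbf v_k^\top-\mathbf u_k\mathbf v_i^\top & (i<k\le r): & (f(x_i)+f(x_k))/(x_i+x_k),\\[2pt]
\mathbf u_i\mathbf v_k^\top & (i\le r<k): & f(x_i)/x_i.
\end{array}
\end{equation}
Quotients with a vanishing denominator are read as limits. In particular, a Lipschitz constant of $f$ on $[-\rho,\rho]$ is also one for $X\mapsto f(X)$ on $\{\|X\|\le\rho\}$ in the Frobenius norm.

On the segment from $G$ to $\wt G$ in Definition~\ref{def:stable}, all singular values are at least $l/2$. Take a smooth odd $f$ equal to $\sigma^\alpha$ for $\sigma\ge l/2$. The numbers in \eqref{eq:dk} are then at most $(l/2)^{-2c}\le4l^{-2c}$ in modulus. Together with $\Phi\le l^{-2c}$, this proves \eqref{eq:forward}.

Within one rung a crude error bound is enough. Run a program in exact arithmetic on given inputs. For its $i$th operation, let $\beta_i$ be the largest of the spectral norms of the operands and the result and the moduli of the coefficients. The \emph{size} of the run is $\sum_i\lg(2+\beta_i)$.

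\begin{lemma}\label{lem:crude}
Suppose an exact run has size at most $\Lambda$. Perturb each input by at most $d$ in the Frobenius norm and run the program at level $u$, where $2^{5\Lambda}(d+u)\le1$. Then every computed matrix is within $2^{5\Lambda}(d+u)$ of its exact value in the Frobenius norm.
\end{lemma}

\begin{proof}
Let $\beta=\beta_i$, $\gamma=2+\beta$ and $\Delta=(d+u)\prod_{i'<i}(2+\beta_{i'})^5$, so that $u\le\Delta\le\gamma^{-5}$. Assume that all errors before operation $i$ are at most $\Delta$. A product then has error at most $(2\beta+1)\Delta+(\beta+1)^2u$. A linear combination has error at most $2\beta\Delta+2\beta(\beta+1)u$. For an inversion, $\beta\Delta\le1/2$ gives $\|\wh A^{-1}\|\le2\beta$, so the proviso in \eqref{eq:model} holds and the error is at most $2\beta^2\Delta+4\beta^2(\beta+1)u$. Each bound is at most $\gamma^5\Delta$, which completes the induction.
\end{proof}

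\subsection{The Preconditioner Form}

\begin{proof}[Proof of Proposition~\ref{prop:precond}]
Take $G=\operatorname{diag}(1,l)$, whose singular values are at least $1/2$ apart. If $\|\wt G-G\|_F\le\varepsilon\le l/C$, then the singular values of $\wt G$ are within $\varepsilon$ of $1$ and $l$, and its singular vectors can be chosen within $O(\varepsilon)$ of the coordinate vectors. Since $\Phi\le l^{\alpha-1}$, every output allowed by Definition~\ref{def:stable} has
\[
\wh O_{11}=1+O(\varepsilon\Phi),\qquad \wh O_{22}=l^\alpha(1+O(\varepsilon/l))\ge l^\alpha/2,
\]
with absolute implied constants. Fix the errors made before the last product, and hence $P$. If the last product is exact, the second estimate gives $\|P\|\ge l^{\alpha-1}/2=l^{-2c}/2$. The model also allows that product to add $u\|P\|$ to the $(1,1)$ entry, so the first estimate forces $u\|P\|=O(\varepsilon\Phi)$. Thus $u=O(\varepsilon\Phi l^{2c})=O(\varepsilon l^{\min\{1,2c\}})$.
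\end{proof}

\subsection{Roots Within One Band}

\begin{lemma}\label{lem:root}
For integers $k,T\ge1$ there is a program $\Root_k$ with the following properties. On a symmetric input $B$ with spectrum in $[4^{-k},1]$, its exact run has size $O(k+T)$ and returns a positive definite function $R$ of $B$ with $(1-\tau)I\preceq BR^q\preceq I$. It can be chosen to use either
\begin{enumerate}[label=(\roman*),nosep]
\item $k+O(\lg^2(2k)+T)$ products and no inversions, or
\item $O(\lg(2k)+T)$ products and $O(\lg 2k)$ inversions.
\end{enumerate}
\end{lemma}

\begin{proof}
Every step forms a positive definite factor $V$, a function of the current $B$, and replaces $B$ by $BV^q$. The output is the product of the factors, so it suffices to bring the spectrum of $B$ into $[1-\tau,1]$.

\paragraph{One round.} Suppose $k>32$. Put $t=\lceil\lg k\rceil$, $h=\lfloor k/2\rfloor-t\ge1$ and $\mu=4^{-h}$. Call $w$ a \emph{window} if, for all $z\in[0,1]$,
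\[
0\le w(z)\le1,\qquad zw(z)\le\mu,\qquad1-w(z)\le4^{h+t}z .
\]
Set $W=1+(4^{h/q}-1)w$ and $V=2^{-1/q}W$. The weighted AM--GM inequality and the convexity of $x^q$ give
\[
4^{hw}\le W^q\le1+4^hw .
\]
Let $z\in[4^{-k},1]$. The upper bound gives $zV^q\le1$. If $z\le4^{-h-2t}$, then $1-w\le4^{-t}\le1/(2h)$, so $zV^q\ge4^{h-1}z\ge4^{-(k-h+1)}$. Otherwise $zV^q\ge z/2\ge4^{-(h+2t+1)}$, and $h+2t\le k-h$. The round therefore replaces $k$ by
\[
k'=k-h+1=\lceil k/2\rceil+t+1\le3k/4,
\]
where the inequality holds because $k\ge4t+6$.

\paragraph{Two windows.} The function $\mu/(z+\mu)$ is a window. It costs one inversion, and its evaluation has size $O(k)$.

For a polynomial window, let $\cT_D$ be the Chebyshev polynomial of degree $D=2^{h+t}$ and put
\[
y(z)=\frac{1+\mu-2z}{1-\mu},\qquad w(z)=\frac{1+\cT_D(y(z))}{1+\cT_D(y(0))}.
\]
The map $y$ sends $[\mu,1]$ onto $[-1,1]$. Also $y(0)=\cosh\phi$ with $\phi=2\operatorname{artanh}\sqrt\mu\in[2\sqrt\mu,3\sqrt\mu]$, so $2k\le D\phi\le6k$. It follows that $0\le w\le1$ on $[0,1]$, and that $w\le4e^{-2k}\le\mu$ on $[\mu,1]$. Hence $zw\le\mu$. Markov's inequality, applied to $2w-1$ on $[0,1]$, gives $|w'|\le D^2=4^{h+t}$. Since $w(0)=1$, this is a window.

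The identity $\cT_{2n}=2\cT_n^2-1$ evaluates $w$ with $h+t=k-k'+O(\lg k)$ products. The $i$th iterate has norm at most $\exp(2^i\phi)$, and $\sum_i2^i\phi\le12k$. So this evaluation also has size $O(k)$. For either window, the rest of the round consists of $O(1)$ operations with $\beta\le2^{O(k)}$.

\paragraph{All rounds.} The parameter $k$ decreases geometrically, so after $O(\lg2k)$ rounds it is at most $32$. Then $64+T$ Newton steps reduce the distance to $1$ to $(1-4^{-32})^{2^{64+T}}\le e^{-2^T}\le\tau$. Summing over the rounds gives the stated operation counts and size $O(k+T)$.

Each factor $V$ is bounded by a known number, $4^{h/q}$ or $1+1/q$, and these numbers have product $2^{O(k+T)}$. To form $R$, divide each factor by its bound, multiply the results, and rescale once at the end. This adds $O(k+T)$ to the size and one product per factor.
\end{proof}

We form $\nu$ with the same normalization. On symmetric matrices with spectrum in $[0,1]$, both $\nu$ and $\theta$ then take $O(T)$ products and have size $O(T)$.

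\subsection{Shadowing}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
We give sequences of matrices the norm $\max_j\|\cdot\|_F$.

\paragraph{The derivative is Lipschitz.} We have
\[
s(x)=\frac2\pi\int_0^\infty\operatorname{Re}\frac1{x-\mathrm i\sqrt{1+t^2}}\,dt .
\]
On symmetric matrices the resolvent in this integral has norm at most $(1+t^2)^{-1/2}$. By the resolvent identity, its derivative, as an operator for the Frobenius norm, changes by at most $2(1+t^2)^{-3/2}\|H-H'\|$ between $H$ and $H'$. Integrating and passing to dilations gives $\|Ds(X)-Ds(X')\|\le\frac4\pi\|X-X'\|$. Since $S(x)=(N/\rho)s(\rho x)$ with $\rho=\sqrt{N^2-1}$,
\begin{equation}\label{eq:lip}
\|DS(X)-DS(X')\|\le2N^2\|X-X'\|_F .
\end{equation}

\paragraph{The linearized recursion has a bounded right inverse.} Let $1\le n\le J$ and let $Z_0,\dots,Z_{n-1}$ be an exact orbit of $S$ with $\|Z_0\|\le1$. For $E=(E_0,\dots,E_n)$ define
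\[
(\mathcal LE)_j=E_{j+1}-DS(Z_j)E_j\qquad(0\le j<n).
\]
We claim that $\mathcal L$ has a linear right inverse $\mathcal R$ of norm at most $J$.

The $Z_j$ share their singular vectors, so by \eqref{eq:dk} one orthonormal basis diagonalizes every $DS(Z_j)$. In each coordinate, $\mathcal LE=F$ reads $\xi_{j+1}=\lambda_j\xi_j+f_j$. The function $S$ is increasing and concave on $[0,1]$, with $x\le S(x)\le1$ there. For the second and third rows of \eqref{eq:dk}, this gives $\lambda_j\ge1$ for all $j$. For the first row, $\lambda_j$ is a divided difference of a concave function at two points that are both nondecreasing in $j$. It is therefore positive and nonincreasing in $j$.

In every case there is $j_*\in\{0,\dots,n\}$ with $\lambda_j\ge1$ for $j<j_*$ and $0<\lambda_j\le1$ for $j\ge j_*$. Set $\xi_{j_*}=0$. Solve forwards for $j\ge j_*$, and backwards by $\xi_j=(\xi_{j+1}-f_j)/\lambda_j$ for $j<j_*$. Then $|\xi_j|\le\sum_i|f_i|$ for all $j$. Minkowski's inequality over the coordinates gives $\|E_j\|_F\le\sum_i\|F_i\|_F$, which proves the claim.

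\paragraph{Induction on the length.} We show for $n=0,\dots,J$ that $\wh X_0,\dots,\wh X_n$ lies within $2J\eta$ of an exact orbit. This is trivial for $n=0$. Suppose $Z_0,\dots,Z_{n-1}$ is such an orbit for $n-1$. Then $\|Z_0\|\le1/2+2J\eta<1$, so $\mathcal R$ exists. The sequence $(\wh X_j+E_j)_{j\le n}$ is an exact orbit precisely when $\mathcal LE=Q(E)$, where
\[
Q(E)_j=S(\wh X_j+E_j)-\wh X_{j+1}-DS(Z_j)E_j\qquad(0\le j<n).
\]
We have $\|Q(0)\|\le\eta$. On the ball $\|E\|\le2J\eta$ we have $\|\wh X_j+E_j-Z_j\|_F\le4J\eta$ for $j<n$. By \eqref{eq:lip}, $Q$ is Lipschitz there with constant $8N^2J\eta\le1/(2J)$. Thus $\mathcal RQ$ is a $\frac12$-contraction with $\|\mathcal RQ(0)\|\le J\eta$, and it maps the ball into itself. Its fixed point satisfies $\mathcal LE=Q(E)$ and gives the required orbit.
\end{proof}

\subsection{Stability of the Ladder}

For $\|Z\|\le1$, let $g(Z)$ be the matrix $Y_j$ that Algorithm~\ref{alg:ladder} produces from $X_j=Z$ in exact arithmetic when $\Root$ is replaced by the true inverse $q$th root. This is an odd function $g$ applied to $Z$. Define
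\[
\varphi(\sigma)=\sum_{j<J}(2N^{-j})^\alpha\,g\big(s(N^j\sigma/2)\big).
\]

\begin{lemma}\label{lem:bands}
For $\sigma>0$ we have $0\le\varphi(\sigma)\le\sigma^\alpha$. For $l/2\le\sigma\le1.1$ we also have $\varphi(\sigma)\ge(1-3\tau)\sigma^\alpha$.
\end{lemma}

\begin{proof}
Put $y_j=N^j\sigma/2$, $x_j=s(y_j)$ and $z_j=x_j^2$. The sequence $z_j$ is increasing. With the true root, $4^{-c}R^{2a}=(z_{j+1}/z_j)^c$. Using $\nu(z)^q=e(z)/z$ and $x_jz_j^{-c}(1-z_j)^{c-1/2}=y_j^\alpha$, we get
\[
g(x_j)=y_j^\alpha\,[\theta(z_{j+1})-\theta(z_j)]\,\omega_j,\qquad\omega_j=e(z_{j+1})^c\,e(1-z_j)^{3/2-c}\in[0,1].
\]
Hence $\varphi(\sigma)/\sigma^\alpha=\sum_j[\theta(z_{j+1})-\theta(z_j)]\omega_j$, which lies in $[0,1]$ by telescoping.

Now let $\sigma\in[l/2,1.1]$. Then $y_0\le0.55$ and $y_J\ge2$, so $z_0<1/4$ and $z_J>3/4$. Let $j_0$ be the last index with $z_j<1/4$, and $j_1$ the first with $z_j>3/4$. For $j_0\le j<j_1$, \eqref{eq:nu} gives $\omega_j\ge(1-\tau)^{3/2}$. By \eqref{eq:theta}, $\theta(z_{j_1})-\theta(z_{j_0})\ge1-\tau$. All terms are nonnegative, so the sum is at least $(1-\tau)^{5/2}\ge1-3\tau$.
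\end{proof}

\begin{lemma}\label{lem:rung}
Put $v=u+\sqrt r\,\tau$. There is $K=2^{O(p+T)}$, with $K\ge N$, such that the following hold whenever $d\ge0$ and $K(d+v)\le1$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\|G\|\le1$, then $\|\wh X_0-s(G/2)\|_F\le Kv$.
\item If $\|\wh X_j\|\le2$, then $\|\wh X_{j+1}-S(\wh X_j)\|_F\le Kv$.
\item If $\|Z\|\le1$ and $\|\wh X_j-Z\|_F\le d$, then $\|g(Z)\|\le K$ and $\|\wh Y_j-g(Z)\|_F\le K(d+v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compare the computed loop body with an exact run on a reference input $X$. In (b) take $X=\wh X_j$ and $d=0$, and in (c) take $X=Z$. Since $\|X\|\le2$, the exact argument $B$ of $\Root_{p+1}$ has spectrum in $[4^{-p-1},1]$. By Lemma~\ref{lem:root}, the exact run up to $R$ has size $O(p+T)$, and $\|R-B^{-1/q}\|_F\le2^{p+1}\sqrt r\,\tau$. Lemma~\ref{lem:crude} therefore places $\wh A$ and $\wh R$ within $2^{O(p+T)}(d+v)$ of $XX^\top$ and $B^{-1/q}$.

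Regard the rest of the loop body as a second program, with exact inputs $X$, $XX^\top$ and $B^{-1/q}$. Its exact run produces $X_{j+1}=S(X)$ with size $O(p)$. If $\|X\|\le1$, then $A$, $I-A$ and $A_+$ have spectra in $[0,1]$, so the evaluations of $\theta$ and $\nu$ have size $O(T)$. The remaining $O(1)$ operations have $\beta\le2^{O(p+T)}$ and produce $g(X)$. A second application of Lemma~\ref{lem:crude} gives (b) and (c). Part (a) follows in the same way as (b), with $B=(4I+GG^\top)/16$, whose spectrum lies in $[1/4,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that the algorithm is $(l,\varepsilon)$-stable whenever
\begin{equation}\label{eq:budget}
v\le\frac{\varepsilon}{100J^2K^3}.
\end{equation}

\paragraph{The nearby gradient.} Put $\eta=Kv$, so that $\eta\le(4NJ)^{-2}$ and $J\eta\le\varepsilon/100$. By Lemma~\ref{lem:rung}(a), $\|\wh X_0\|\le1/\sqrt5+\eta\le1/2$. Since $|S|\le2/\sqrt3$ on $\mathbb R$, Lemma~\ref{lem:rung}(b) and induction give $\|\wh X_j\|\le2$ and $\|\wh X_{j+1}-S(\wh X_j)\|_F\le\eta$ for all $j<J$. Theorem~\ref{thm:shadow} provides an exact orbit $(Z_j)$ within $2J\eta$ of $(\wh X_j)$.

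In particular $\|Z_0-s(G/2)\|_F\le3J\eta$, and so $\|Z_0\|\le1/2$. Define $\wt G=2s^{-1}(Z_0)$. The function $s^{-1}$ has Lipschitz constant $(4/3)^{3/2}<1.6$ on $[-\frac12,\frac12]$. Therefore
\[
\|\wt G-G\|_F\le10J\eta\le\varepsilon,\qquad Z_j=s(N^j\wt G/2)\quad(0\le j\le J).
\]

\paragraph{The output.} Lemma~\ref{lem:rung}(c) with $d=2J\eta$ gives $\|\wh Y_j-g(Z_j)\|_F\le3JK^2v$ and $\|\wh Y_j\|\le2K$. Since $N^{J-1}<8/l$, every weight $(2N^{-j})^\alpha$ is at most $4\Phi$. The computed sum of the first $j$ terms has norm at most $(1+u)^j\,8jK\Phi\le16jK\Phi$. Each of the $J$ additions therefore commits an error of at most $16JKu\Phi$. Hence
\[
\|\wh O-\varphi(\wt G)\|_F\le12J^2K^2v\Phi+16J^2Ku\Phi\le28J^2K^2v\Phi .
\]
The singular values of $\wt G$ lie in $[l/2,1.1]$, where $\sigma^\alpha\le2\Phi$. Lemma~\ref{lem:bands} gives $\|\varphi(\wt G)-\cG(\wt G)\|_F\le6\sqrt r\,\tau\Phi\le6v\Phi$. By \eqref{eq:budget}, the two errors sum to at most $\varepsilon\Phi$.

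\paragraph{The choice of $T$.} Note that $L\ge4$ and $J\le L+1$. Take $T=\lceil\lg(L+p)\rceil+C_1$. Then $\lg(1/\tau)\ge0.4\cdot2^{C_1}(L+p)$, while
\[
\lg\big(200J^2K^3\sqrt r/\varepsilon\big)=O(L+p+C_1).
\]
For a large integer $C_1=C_1(a,b)$, the term $\sqrt r\,\tau$ thus uses at most half of the budget \eqref{eq:budget}. With this choice, $200J^2K^3\le(2^pL)^{C_2}$ for some $C_2=C_2(a,b)\ge1$. So for every $p\ge1$ the algorithm is $(l,\varepsilon)$-stable whenever
\begin{equation}\label{eq:level}
u\le\varepsilon\,(2^pL)^{-C_2}.
\end{equation}

\paragraph{The choice of $p$.} For (i), use polynomial windows and $p=\lceil C_3\lg L\rceil$. By Lemma~\ref{lem:root}, a rung costs $p+O(\lg^2(2p)+\lg L)$ products. This is at most $(1+\delta)p$ if $C_3=C_3(a,b,\delta)$ is large. We have $Jp\le\lg(8/l)+p$, and $X_0$ costs $O(T)$ products. The total is at most $(1+\delta)\lg(1/l)+C\lg L$, and $u\le\varepsilon L^{-C}$ implies \eqref{eq:level}, for a suitable $C$.

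For (ii), use rational windows and $p=\lceil(\delta/C_2)\lg(1/l)\rceil\le L$. Then $J\le4C_2/\delta+1$, and each rung costs $O(\lg L)$ products and inversions. Finally $(2^pL)^{C_2}\le l^{-\delta}(2L)^{C_2}$, so $u\le\varepsilon l^\delta L^{-C}$ implies \eqref{eq:level}.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the program on $G=\sigma[\,I\ \ 0\,]$ with $l\le|\sigma|\le1$. The $(1,1)$ entry of the output is a polynomial in $\sigma$ of degree $D_0\le2^M$. Write its odd part as $\sigma P(\sigma^2)$. The target is odd in $\sigma$, so $|z^cP(z)-1|\le\epsilon$ on $[l^2,1]$.

The polynomial $F(z)=1-z^aP(z)^b$ has degree $D\le a+b(D_0-1)/2\le bD_0$. It satisfies $F(0)=1$ and $|F|\le(1+\epsilon)^b-1\le2b\epsilon$ on $[l^2,1]$. Among polynomials of degree $D$ bounded by $1$ on $[-1,1]$, $\cT_D$ has the largest modulus at each real point outside that interval. Hence
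\[
1\le2b\epsilon\,\cT_D\!\left(\frac{1+l^2}{1-l^2}\right)\le2b\epsilon\left(\frac{1+l}{1-l}\right)^{D}\le2b\epsilon\,e^{3lD}.
\]
It follows that $2^M\ge D_0\ge\ln(1/(2b\epsilon))/(3bl)$.
\end{proof}

\end{document}
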